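# The optimal time resolution for learning Lindbladians that fluctuate from shot to shot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of a quantum device is rarely identical in two runs of an experiment. We determine how many runs are needed to learn its mean to precision $\epsilon$ when evolution times below a dead time $t_0$ are inaccessible. For nearest-neighbor Lindbladians on a large lattice of dimension at least two, and $t_0$ below a constant, the answer is $\epsilon^{-2-\Theta(\sqrt{t_0})}\log^4(1/\epsilon)\log n$. Polynomial interpolation with product states and Pauli measurements attains this, and no adaptive, entangled or long-time experiment does better. Thus the two polylogarithmic overheads of interpolation, in samples and in time resolution, are unavoidable, although both can be removed for a fixed generator. We obtain matching bounds for every interaction graph of bounded degree. The lower bound rests on an exact identity: a signed mixture of bounded local Lindbladians on $m$ qubits makes one qubit decay at a rate of order $m$, at all times and for every state of the other qubits.

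## I. Introduction

Calibrating a many-qubit device means inferring its Lindbladian from measured dynamics. Two costs dominate this task: the number of runs, and the shortest evolution time $t_0$ that the experiment must resolve. The latter is limited by the duration of state preparation and readout.

Stilck França, Markovich, Dobrovitski, Werner and Borregaard [1] fitted the time traces of few-qubit observables by polynomials and differentiated the fit at $t=0$. This takes $\epsilon^{-2}\operatorname{polylog}(n,1/\epsilon)$ runs, with $1/t_0=\operatorname{polylog}(1/\epsilon)$. Later work reduced the degree of the fit to $O(\log(1/\epsilon))$ and broadened the class of generators [2–4]. A second line of work inverts the nonlinear map from the generator to the dynamics at a fixed time [5–7]. On bounded-degree graphs it needs only $O(\epsilon^{-2}\log n)$ runs at constant $t_0$ [6], matching the $\Omega(\epsilon^{-2})$ bound of [3]. The polylogarithms of [1] therefore look like artifacts of the method.

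Nonlinear inversion, however, presumes that every run has the same generator. The simulations of [1] already violate this assumption, since they include quasi-static frequency shifts that are redrawn in each realization. Interpolation survives because it is linear: the slope of an averaged trace is the average slope. Montañà-López et al. [8] used this to learn Gaussian Hamiltonian ensembles, again with polylogarithmic overheads. Can these overheads be removed when the generator fluctuates? We know of no earlier lower bound for this problem. The time-resolution bound of [9] concerns a fixed sparse generator and is expressed in its number of terms.

In this article we show that they cannot be removed, and we find their size as a function of the precision, the dead time and the interaction graph. In two or more dimensions, any constant dead time changes the *exponent* of $1/\epsilon$.

## II. Results

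We work in the Heisenberg picture, under three assumptions.

1. The $n$ qubits sit on a known graph $G$ of degree at most $\Delta$, where $\Delta\ge2$. A Lindbladian is *admissible* if $\mathcal L=\sum_X\mathcal L_X$, where $X$ runs over vertices and edges and $\mathcal L_X$ is a Lindbladian on $X$ of completely bounded norm at most $1$.
2. Each run draws an admissible $\mathcal L$ independently from an unknown distribution $\mu$. The device thus implements $\Phi_t=\mathbb E_\mu e^{t\mathcal L}$.
3. A run prepares any state, possibly entangled with ancillas, applies $\Phi_t$ for any $t\ge t_0$, and performs any measurement. All choices may depend on earlier outcomes.

The goal is to estimate, to error $\epsilon$ with probability $1-\delta$, the coefficients
$$a_{QP}=2^{-n}\operatorname{tr}[Q\,\bar{\mathcal L}(P)],\qquad \bar{\mathcal L}=\mathbb E_\mu\mathcal L,$$
where $P\neq I$ and $Q$ are Pauli strings inside a common vertex or edge. These are the entries of the reduced generators $\bar{\mathcal L}^X$. They determine the mean generator through $\bar{\mathcal L}=\sum_e\bar{\mathcal L}^e-\sum_v(\deg v-1)\bar{\mathcal L}^v$.

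The graph enters through one number. For a rooted tree $\mathcal T\subseteq G$, let $\mathcal T_v$ consist of $v$ and its descendants, and let $\mathcal T!=\prod_v|\mathcal T_v|$ be the tree factorial. Put
$$\ell=\log(1/\epsilon),\qquad s=s(\epsilon)=\max\{|\mathcal T|:\mathcal T!\le1/\epsilon\},\qquad M=s\ell .$$
Roughly, $s$ is the number of qubits that an operator can cover in unit time with amplitude $\epsilon$.

Our main result is that, up to constant factors, the optimal number of runs for the hardest coefficient is
$$\boxed{S=\epsilon^{-2}\,M^2\,e^{\Theta(\sqrt{t_0M})}\,\log(1/\delta).}\tag{1}$$
The lower bound holds for all $t_0\ge0$. The upper bound holds for $t_0\le c\ell/s$, a range that always contains an interval independent of $\epsilon$ and $n$. Throughout, $\delta\le1/4$ and $\epsilon\le\epsilon_0$. The constants $\epsilon_0,c,C,C_1,C_2>0$ depend only on $\Delta$.

### A. The protocol

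The upper bound uses the three stages of [1] and the nodes used in [3], with a time window adapted to the graph.

**Classical pre-processing.** Take degree $d=\lceil2\ell\rceil$ and final time $t_{\max}=\Theta(\ell/s)$. Compute the weights $w_j$ that give the derivative at $0$ of the interpolant through the Chebyshev extrema $t_j\in[t_0,t_{\max}]$.

**Quantum processing.** In each run, choose $t_j$ with probability proportional to $|w_j|$. Prepare a random product of Pauli eigenstates, evolve for time $t_j$, and measure in random Pauli bases.

**Classical post-processing.** Multiply the process-shadow estimate from each run by $\operatorname{sgn}(w_j)\sum_i|w_i|$, and average.

### B. Why no protocol does better

Consider one qubit whose decay rate fluctuates between $B$ and $2B$. The difference between two such ensembles is a sum of exponentials. A Chebyshev construction with about $\ell$ terms gives it slope $\epsilon$ at the origin but size only $\epsilon(B\ell)^{-1}e^{-c\sqrt{t_0B\ell}}$ after time $t_0$. The scale $B\ell$ is that of Newman's inequality for exponential sums [10].

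An isolated qubit has $B=O(1)$. We show that interactions can imitate $B=\Theta(s)$. The difficulty is that the experimenter also controls the surrounding qubits, and could detect the imitation by preparing and measuring them. We need it to be exact on all of their states and at all times.

## III. Examples

Appendix A evaluates $s$ in the following cases, up to constant factors.

| Graph | $s$ | $\epsilon^2S/\log(1/\delta)$ | Dead time that costs only a constant factor |
|---|---|---|---|
| Connected, $n!\le1/\epsilon$ | $n$ | $n^2\ell^2\,e^{\Theta(\sqrt{t_0n\ell})}$ | $1/(n\ell)$ |
| Long chain | $\ell/\log\ell$ | $(\ell^4/\log^2\ell)\,\epsilon^{-\Theta(\sqrt{t_0/\log\ell})}$ | $(\log\ell)/\ell^2$ |
| Large cube in $\mathbb Z^D$, $D\ge2$ | $\ell$ | $\ell^4\,\epsilon^{-\Theta(\sqrt{t_0})}$ | $1/\ell^2$ |

Here "long" and "large" mean side length at least $\ell^2$. In these two cases, learning *all* coefficients replaces $\log(1/\delta)$ by $\log(n/\delta)$ in both bounds. In particular, for $D\ge2$, a sample complexity $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)\log n$ is achievable if and only if $t_0=O((\log\ell)^2/\ell^2)$.

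## IV. Conclusion and Discussion

In [1], the choice $t_0\sim d^{-2}$ and the noise amplification $d^2$ come from the Markov brothers' inequality. For fluctuating generators on lattices with $D\ge2$, and with $d\sim\log(1/\epsilon)$, both are properties of the learning problem itself.

Equation (1) is a worst-case statement. On extended graphs, the hard ensembles have correlated, non-Gaussian fluctuations and two-qubit dissipators. If only single-qubit dissipation is allowed, we prove the lower bound with $s$ replaced by $1$. This still rules out $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ runs at constant dead time. For purely Hamiltonian ensembles we prove a quadratically smaller overhead, but no matching lower bound. The optimal cost in these two subclasses, and under a Gaussian promise, remains open.

## V. Methods

We now state the results precisely. The proofs are in the appendices.

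### A. Derivative estimation

**Theorem V.1.** *If $t_0\le c\ell/s$, the protocol estimates any given coefficient from $C\epsilon^{-2}M^2e^{C\sqrt{t_0M}}\log(1/\delta)$ runs. It estimates all coefficients if $\log(1/\delta)$ is replaced by $\log(n/\delta)$.*

For $s\sim\ell$ and $t_0\lesssim\ell^{-2}$, this is essentially the estimator of [3]. The dependence on the graph comes from counting the orders in which a tree can grow. Bouch [11] used this idea to find complex-time singularities in two dimensions.

### B. Emulating a fast decay

Write $|0\rangle,\dots,|3\rangle$ for the operator basis $I,X,Y,Z$ of one qubit. Fix $\gamma=1/5$, let $u=e^{-\gamma t}$, and define
$$\pi=|0\rangle\langle0|,\quad N=\mathrm{id}-\pi,\quad J=\tfrac i2[Z,\cdot\,],\quad E_t=\pi+\tfrac{4u-1}{3}N .$$
The map $\pi$ is complete depolarization. The map $E_t$ is the Pauli channel that applies $I$ with probability $u$ and each of $X,Y,Z$ with probability $(1-u)/3$.

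Say that a superoperator-valued function $F$ has *cost* at most $\Lambda$ if
$$F(t)=\sum_i\nu_ie^{t\mathcal L_i}\quad\text{for all }t\ge0,\qquad\sum_i|\nu_i|\le\Lambda,$$
with finitely many admissible $\mathcal L_i$ and real $\nu_i$. This is a quasiprobability decomposition as in [12], except that one decomposition must serve at all times.

**Theorem V.2.** *Let $\mathcal T\subseteq G$ be a tree with $m$ vertices and root $o$. For every $\Gamma\in[\gamma,\gamma(m+1)]$, the function*
$$\sin(\gamma t)\,e^{-\Gamma t}\;J_o\otimes E_t^{\otimes(\mathcal T\setminus o)}$$
*has cost at most $C_2^m\,\mathcal T!$.*

The channel on the other qubits does not depend on $\Gamma$. Combining different values of $\Gamma$ is therefore a scalar problem.

### C. The lower bound

**Theorem V.3.** *For every $t_0\ge0$, some coefficient requires $c\epsilon^{-2}M^2e^{c\sqrt{t_0M}}\log(1/\delta)$ runs. If a graph contains $K$ vertex-disjoint copies of $G$, estimating all its coefficients requires $c\epsilon^{-2}M^2e^{c\sqrt{t_0M}}\log(K/\delta)$ runs, with $M$ computed for $G$.*

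The proof compares two mixtures built from Chebyshev polynomials, a standard strategy in statistics [13].

### D. Generalizations

**Proposition V.4.**

*(a) Fixed generators. Let $R$ be a statistic of one run that estimates the coefficient of Theorem V.3 with bias at most $\epsilon$ for every fixed admissible $\mathcal L$. Then $\mathbb E_{\mathcal L}R^2\ge cM^2e^{c\sqrt{t_0M}}$ for some $\mathcal L$.*

*(b) Quantum memory. With arbitrary quantum processing between the uses of $\Phi_t$, one still needs $c\epsilon^{-2}Me^{c\sqrt{t_0M}}\log(1/\delta)$ uses.*

*(c) Slow fluctuations. Fix $t_0>0$, and suppose that $\mathcal L$ is redrawn only every $r=o(\sqrt\ell)$ runs. As $\epsilon\to0$, a single qubit still requires $\epsilon^{-2}e^{c\sqrt{t_0\ell}}$ runs.*

*(d) Coherent fluctuations. If every $\mathcal L$ in the ensemble is Hamiltonian and $t_0\le c\ell/s$, then $C\epsilon^{-2}s^2e^{Ct_0s}\log(n/\delta)$ runs suffice for all coefficients.*

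By (a), the optimal rate for fixed generators in [6] cannot be reached by averaging a single-run statistic of bounded second moment.

## Appendix A: Trees in the interaction graph

We use the hook formula [14]: the fraction of orderings of a rooted tree in which every parent precedes its children is $1/\mathcal T!$.

**Lemma A.1.** *Let $\mathcal T\subseteq G$ have $m$ vertices and let $0<\epsilon<1$. Then*
$$\mathcal T!\ge2^{(m-1)/\Delta}\qquad\text{and}\qquad\mathcal T!\ge\epsilon^{-j},\quad j=\Big\lfloor\frac m{(\Delta+1)s(\epsilon)}\Big\rfloor,$$
*the latter strictly if $j\ge1$. Consequently $s(\epsilon)\le1+2\Delta\ell$, and $s(\epsilon^j)\le j(\Delta+1)s(\epsilon)$ for all integers $j\ge1$.*

*Proof.* At least $(m-1)/\Delta$ vertices have a child, which gives the first bound.

For the second, take a deepest vertex whose subtree has more than $s$ vertices, and cut this subtree off. It has at most $\Delta s+1\le(\Delta+1)s$ vertices, so the step can be performed $j$ times. Each piece has factorial greater than $1/\epsilon$ by the definition of $s$. The product of these factorials is at most $\mathcal T!$. ∎

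We now evaluate $s$ for Section III. The first row follows from $\mathcal T!\le m!$. In a chain, $\mathcal T!=m\,a!\,b!$ with $a+b=m-1$. This lies between $2^{-m}m!$ and $m!$, so $s=\Theta(\ell/\log\ell)$.

For $D\ge2$ we need trees with $\mathcal T!\le C^m$. Their existence goes back to [11], and we give a short construction. On $\{0,\dots,2^k-1\}^2$, let $\operatorname{val}(x)$ be the largest $i\le k$ with $2^i\mid x$. The *level* of $(x,y)$ is $\max(\operatorname{val}x,\operatorname{val}y)$. Take the origin as root. The parent of any other point is $(x-1,y)$ if $\operatorname{val}y\ge\operatorname{val}x$, and $(x,y-1)$ otherwise.

Passing to the parent never lowers the level. The subtree of a vertex of level $i<k$ is therefore connected and avoids all rows and columns with index divisible by $2^{i+1}$. Hence it has at most $4^{i+1}$ vertices, as is also true for $i=k$. Of the $m=4^k$ vertices, at most $2^{1-i}m$ have level at least $i$. Thus $\sum_v(\text{level}(v)+1)\le3m$ and $\mathcal T!\le64^m$. With Lemma A.1 this gives $s=\Theta(\ell)$.

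In both cases a segment or square of side $\lceil\ell\rceil$ already attains the stated order of $s$. A cube of side at least $\ell^2$ contains $n^{\Omega(1)}$ disjoint copies of it. Theorem V.3 then gives the factor $\log(n/\delta)$.

## Appendix B: Polynomial approximation and the performance of the protocol

**Lemma B.1.** *Let $\mathcal L$ be admissible, let $P$ be a Pauli string supported on a vertex or edge, and let $2\ell\le k\le4\ell$. Then $\|\mathcal L^k(P)\|\le(C_1s)^k$.*

*Proof.* The term $\mathcal L_X$ annihilates operators that are trivial on $X$. Fix $o\in\operatorname{supp}P$, put $q=k+1\le5\ell$, and prepend $\operatorname{supp}P$ to each sequence of supports in the expansion of $\mathcal L^k$. The norm is then at most the number of sequences $X_1,\dots,X_q$ in which each $X_i$ meets $\{o\}\cup X_1\cup\dots\cup X_{i-1}$.

The steps that add a new vertex form a tree $\mathcal T$ rooted at $o$, with $m\le q+1$ vertices. Given $\mathcal T$, there are at most $2^q$ choices for the positions of these steps and $m!/\mathcal T!$ choices for their order. Every other step has at most $(\Delta+1)m$ choices. Since $m!\le m^{m-1}$, the tree accounts for at most $(2\Delta+2)^qm^q/\mathcal T!$ sequences.

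Encoding trees by depth-first walks shows that there are at most $(q+1)\Delta^{2q}$ of them. With $j$ as in Lemma A.1,
$$\frac{m^q}{\mathcal T!}\le\big[(\Delta+1)s\,(j+1)e^{-j/5}\big]^q\le[5(\Delta+1)s]^q .$$
The total is at most $(Cs)^{k+1}$. The extra factor $Cs$ is absorbed because $s\le1+\Delta k$. ∎

**Proof of Theorem V.1.** Set $d=\lceil2\ell\rceil$ and $t_{\max}=d/(e^3C_1s)$. Choose $c$ so that $t_0\le t_{\max}/9$.

Let $f_{QP}(t)=2^{-n}\operatorname{tr}[Q\Phi_t(P)]$, so that $f_{QP}'(0)=a_{QP}$. Each $e^{t\mathcal L}$ is a contraction. By Lemma B.1, $f_{QP}$ differs on $[0,t_{\max}]$ from its Taylor polynomial of degree $d$ by at most
$$\frac{(C_1st_{\max})^{d+1}}{(d+1)!}\le e^{-2d}.\tag{B1}$$

Let $t_0<t_1<\dots<t_d=t_{\max}$ be the extrema of the Chebyshev polynomial $T_d$ transplanted to $[t_0,t_{\max}]$. Let $w_j$ be the derivative at $0$ of the $j$th Lagrange polynomial. No node is negative, so the $w_j$ alternate in sign. Applying the rule to the transplanted $T_d$ therefore gives
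$$\Lambda:=\sum_j|w_j|=\frac{2\,T_d'(\cosh\theta)}{t_{\max}-t_0},\qquad\theta=2\operatorname{artanh}\sqrt{t_0/t_{\max}} .$$
Here $\theta\le3\sqrt{t_0/t_{\max}}\le1$ and $T_d'(\cosh\theta)=d\sinh(d\theta)/\sinh\theta\le d^2e^{d\theta}$. As $d^2/t_{\max}=\Theta(M)$, we obtain
$$\Lambda\le CM\min\{e^{C\sqrt{t_0M}},e^d\}.$$
By (B1), $\sum_jw_jf_{QP}(t_j)$ is within $CMe^{-d}\le C\ell^2\epsilon^2\le\epsilon/2$ of $a_{QP}$.

It remains to estimate this sum. Following [1], assign a run the value $0$ unless its preparation bases match $Q$ and its measurement bases match $P$. If they match, assign it $3^{|P|+|Q|}$ times the product of the input signs on $\operatorname{supp}Q$ and the outcomes on $\operatorname{supp}P$. This value has mean $f_{QP}(t_j)$ and modulus at most $81$.

Drawing $j$ with probability $|w_j|/\Lambda$ and multiplying by $\Lambda\operatorname{sgn}w_j$ gives an unbiased estimate of the sum, bounded by $81\Lambda$. Hoeffding's inequality proves the first claim. A union bound over the $O(n)$ coefficients proves the second. ∎

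## Appendix C: Signed mixtures that emulate a fast decay

We prove Theorem V.2. The key is the decomposition
$$E_t=A+\tfrac43\,uN,\qquad A=\pi-\tfrac13N .\tag{C1}$$
The matrix $A$ is traceless, and we obtain it by letting an operator grow onto the site and then changing basis. The matrix $N$ annihilates the identity, and we obtain it by varying the decay rate of the site. Both mechanisms produce the same scalar factor $1-u$.

List the vertices of $\mathcal T$ as $o,v_1,\dots,v_{m-1}$, with parents before children, and write $v^-$ for the parent of $v$. Fix $0\le j<m$, a rate $\beta\in[0,\gamma]$, and a partition $\{v_1,\dots,v_j\}=U\sqcup W$. Let $V'=\{v_{j+1},\dots,v_{m-1}\}$, and let $c_v\le\Delta$ be the number of children of $v$ that lie in $U$.

**Step 1: the generators.** Let $b\in(0,1)$ be a small absolute constant. For each $v\in U$ choose $\lambda_v,a_v\in\{\pm b\}$ and $k_v\in\{1,2,3\}$, and put $\sigma_v=|k_v\rangle\langle0|_v$. For each $w\in W\cup V'$ choose $\beta_w\in\{0,\gamma\}$. Define
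$$\mathcal G=\frac\gamma\Delta\sum_{v\in U}\big(\pi_{v^-}\pi_v+\lambda_vN_{v^-}\sigma_v-\mathrm{id}\big)+\gamma\!\!\sum_{v\in U\cup W\cup\{o\}}\!\!\Big(1-\frac{c_v}\Delta\Big)(\pi_v-\mathrm{id}),$$
$$\mathcal R=\bigotimes_{v\in U}\big(\mathrm{id}+a_v|0\rangle\langle k_v|\big),\qquad\mathcal H=\pm\gamma J_o-\beta N_o-\sum_{w\in W\cup V'}\beta_wN_w .$$

We claim that $\mathcal L=\mathcal R\mathcal G\mathcal R^{-1}+\mathcal H$ is admissible. Every term of $\mathcal R\mathcal G\mathcal R^{-1}$ is a nonnegative multiple of $\Psi-\mathrm{id}$, with $\Psi$ acting on one vertex or edge. The map $\Psi$ is unital, preserves Hermiticity, and lies within $O(b)$ of $\pi$ or $\pi\otimes\pi$. The Choi matrices of these two maps are positive definite. For small $b$, therefore, $\Psi$ is completely positive, and $\Psi-\mathrm{id}$ is a Lindbladian of norm at most $2$. Including $\mathcal H$, each term of $\mathcal L$ has norm at most $5\gamma=1$.

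Outside $U$, the map $\mathcal G$ acts only through $\pi$ and $N$. Thus $\mathcal H$ commutes with $\mathcal G$ and $\mathcal R$, and
$$e^{t\mathcal L}=\mathcal R\,e^{t\mathcal G}\,\mathcal R^{-1}\,e^{t\mathcal H}.$$

**Step 2: the sites outside $U$.** On one qubit,
$$\tfrac12\big(e^{t(\gamma J-\beta N)}-e^{t(-\gamma J-\beta N)}\big)=\sin(\gamma t)e^{-\beta t}J,$$
$$\mathrm{id}-e^{-\gamma tN}=(1-u)N,\qquad\tfrac43e^{-\gamma tN}-\tfrac13\mathrm{id}=E_t .$$
So a signed sum over the choices in $\mathcal H$, of total weight $2^{|W|}(5/3)^{|V'|}$, replaces $e^{t\mathcal H}$ by
$$\sin(\gamma t)e^{-\beta t}(1-u)^{|W|}\;J_o\otimes N^{\otimes W}\otimes E_t^{\otimes V'}.\tag{C2}$$
Since $J=NJ$, we now need $e^{t\mathcal G}$ only on Pauli strings that are nontrivial at every site of $W\cup\{o\}$.

**Step 3: growth on $U$.** Expand $e^{t\mathcal G}$ in a Dyson series in the $\lambda_v$. Apart from $\sigma_v$, every factor acting at $v$ is diagonal in the Pauli basis. Hence $\sigma_v$ occurs at most once, and $e^{t\mathcal G}$ is multilinear in the $\lambda_v$. Averaging over their signs with weight $\prod_v\lambda_v/b^2$ extracts the coefficient of $\prod_{v\in U}\lambda_v$ exactly. The total weight of this average is $b^{-|U|}$.

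In this coefficient each $\sigma_v$ acts once, at a time $\tau_v\in[0,t]$. A contribution is nonzero precisely when the input string is trivial on $U$, and $\tau_{v^-}<\tau_v$ whenever $v$ and $v^-$ both lie in $U$.

Along such a history, a nontrivial site $v\in U$ always has a nontrivial parent. Therefore $\mathrm{id}-\pi_{v^-}\pi_v$ acts as $N_{v^-}$. The diagonal part of $\mathcal G$ then damps each nontrivial site $v\in U\cup W\cup\{o\}$ at the rate $\gamma c_v/\Delta+\gamma(1-c_v/\Delta)=\gamma$. The history has weight
$$u^{|W|+1}\prod_{v\in U}\frac\gamma\Delta e^{-\gamma(t-\tau_v)} .$$
This is symmetric in the $\tau_v$. Integrating over the allowed times gives the coefficient
$$\phi_U\,u^{|W|+1}\Big(\frac{1-u}\Delta\Big)^{|U|}\bigotimes_{v\in U}\sigma_v,\tag{C3}$$
where $\phi_U$ is the fraction of orderings of $U$ that are allowed. Every ordering of $\mathcal T$ with parents before children induces an allowed ordering of $U$. Hence $\phi_U\ge1/\mathcal T!$.

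**Step 4: the change of basis.** Conjugation by $\mathcal R$ sends $|k\rangle\langle0|$ to
$$(|k\rangle+a|0\rangle)(\langle0|-a\langle k|)=|k\rangle\langle0|+a\big(\pi-|k\rangle\langle k|\big)-a^2|0\rangle\langle k| .$$
Averaging over $a=\pm b$ with weight $a/b^2$, and uniformly over $k$, leaves $A$. Doing this at every site of $U$ has total weight $b^{-|U|}$.

**Step 5: summing over partitions.** Combine (C2), (C3) and Step 4, and multiply by $\Delta^{|U|}/\phi_U$. The function
$$\sin(\gamma t)e^{-(\beta+\gamma)t}(1-u)^j\;J_o\otimes A^{\otimes U}\otimes(uN)^{\otimes W}\otimes E_t^{\otimes V'}$$
has cost at most $\mathcal T!\,(\Delta/b^2)^{|U|}2^{|W|}(5/3)^{|V'|}$. Sum over all partitions $U\sqcup W$ with weights $(4/3)^{|W|}$. By (C1), the function
$$\sin(\gamma t)e^{-(\beta+\gamma)t}(1-u)^j\;J_o\otimes E_t^{\otimes(\mathcal T\setminus o)}$$
has cost at most $\mathcal T!\,(\Delta/b^2+3)^m$.

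Finally, write $\Gamma=\gamma+\beta+q\gamma$ with $\beta\in[0,\gamma]$ and an integer $0\le q<m$. The expansion $u^q=\sum_j\binom qj(-1)^j(1-u)^j$ multiplies the cost by at most $2^m$. This proves the theorem with $C_2=2(\Delta/b^2+3)$. ∎

## Appendix D: Two ensembles that are hard to distinguish

We prove Theorem V.3.

**The tree.** By Lemma A.1, there is an integer $\kappa$, depending only on $\Delta$, such that $C_2^{|\mathcal T|-1}\mathcal T!\le(\mathcal T!)^\kappa$ for all rooted trees in $G$. Choose a largest tree with $\mathcal T!\le\epsilon^{-1/(2\kappa)}$. By the same lemma, its size satisfies $m\ge s/(2\kappa(\Delta+1))$. Put
$$d=\lfloor\ell/10\rfloor,\qquad B=\gamma(m+1)/2,\qquad x=e^{-Bt/(2d)},\qquad x_0=e^{-Bt_0/(2d)} .$$

**The signal.** Define
$$p(x)=x\cdot\frac{1-T_d(x)}{d^2(1-x)}\cdot\frac{T_d(x/x_0)}{T_d(1/x_0)},\qquad\xi(t)=\sin(\gamma t)\,p(x).$$
The polynomial $p$ has degree $2d$ and $p(1)=1$. Each of its three factors has modulus at most $1$ on $[0,1]$, the second by Markov's inequality.

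The coefficients of $T_d$ have absolute sum at most $3^d$. The same bound holds for the second factor, since $(1-x^i)/(1-x)$ has absolute coefficient sum $i\le d$. It holds for the third since $T_d(y)\ge y^d$ for $y\ge1$. So the coefficients of $p$ have absolute sum at most $9^d\le\epsilon^{-1/4}$.

From $\cosh z\le e^{z^2/2}$ we get $T_d(1/x_0)\ge\frac12e^{\sqrt{Bdt_0}}$. Also $\gamma t=\frac{4d}{m+1}\log\frac1x\le\frac{4d}{m+1}\frac{1-x}x$. For all $t\ge t_0$ we have $x\le x_0$, and hence
$$|\xi(t)|\le\zeta:=\frac{16}{md}e^{-\sqrt{Bdt_0}}\le CM^{-1}e^{-c\sqrt{t_0M}}.\tag{D1}$$

**The ensembles.** Let $\eta=3\epsilon/\gamma$ and $\mathcal E_t=e^{-Bt}E_t^{\otimes(\mathcal T\setminus o)}$. The function $e^{-Bt}p(x)$ is a sum of exponentials with rates in $[B,2B]\subseteq[\gamma,\gamma(m+1)]$. Theorem V.2 gives
$$\eta\,\xi(t)\,J_o\otimes\mathcal E_t=\sum_i\nu_ie^{t\mathcal L_i},\qquad\sum_i|\nu_i|\le\eta\,C_2\,\epsilon^{-3/4}\le\tfrac12 .$$
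The value and the derivative at $t=0$ show that $\sum_i\nu_i=0$ and $\sum_i\nu_i\mathcal L_i=3\epsilon J_o$.

Let $\mu_0$ give mass $|\nu_i|$ to $\mathcal L_i$. It gives the remaining mass, at least $1/2$, to the admissible generator $\mathcal L_*=-2\gamma\sum_{v\in\mathcal T}N_v$. Let $\mu_1$ be obtained by adding $\nu_i$ to the mass of each $\mathcal L_i$. Both are probability distributions, and their channels satisfy
$$\Phi^1_t-\Phi^0_t=\eta\,\xi(t)\,J_o\otimes\mathcal E_t .\tag{D2}$$
Since $J(Y)=X$, their coefficients $a_{X_oY_o}$ differ by $3\epsilon$.

**One run.** Write $\succeq$ for the completely positive order. The channel $e^{-2\gamma tN}$ has Pauli probabilities $(1+3u^2)/4$ and, three times, $(1-u^2)/4$. These are at least $u^{3/2}$ and $\sqrt u\,(1-u)/3$, respectively. Thus $e^{-2\gamma tN}\succeq\sqrt u\,E_t$. The component $\mathcal L_*$ then gives
$$\Phi_t^0\succeq\tfrac12\,e^{-2\gamma tN_o}\otimes\mathcal E_t\succeq\tfrac18\,\mathrm{id}_o\otimes\mathcal E_t .\tag{D3}$$

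Consider a run with input $\rho$, time $t\ge t_0$ and measurement $\{\Pi_y\}$. Let $P_0,P_1$ be its outcome distributions. The functional $\omega(O)=\operatorname{tr}[\rho\,\mathcal E_t(O)]$ is positive and satisfies $\omega(I)\le1$. By (D3), $P_0(y)\ge\omega(\Pi_y)/8$. By (D2) and the Cauchy–Schwarz inequality,
$$|P_1(y)-P_0(y)|^2\le\eta^2\zeta^2|\omega(Z_o\Pi_y)|^2\le\eta^2\zeta^2\,\omega(\Pi_y)\,\omega(Z_o\Pi_yZ_o).$$
Dividing by $P_0(y)$ and summing over $y$ yields
$$D(P_1\|P_0)\le\chi^2(P_1\|P_0)\le8\eta^2\zeta^2 .\tag{D4}$$

**Many runs.** Take $K\ge1$ disjoint copies of $G$. Under hypothesis $0$, each copy independently carries $\mu_0$. Under hypothesis $i\ge1$, copy $i$ carries $\mu_1$ instead. The other copies can be absorbed into $\rho$. By (D4) and the chain rule, the transcripts of $S$ adaptive runs satisfy $D(\mathbb P_i\|\mathbb P_0)\le8S\eta^2\zeta^2$.

The events "the output is correct for hypothesis $i$" are disjoint for $i=0,\dots,K$. So for some $i\ge1$, this event has probability at most $\delta/K$ under $\mathbb P_0$ and at least $3/4$ under $\mathbb P_i$. Data processing gives
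$$8S\eta^2\zeta^2\ge\tfrac34\log(K/\delta)-\log2\ge\tfrac14\log(K/\delta).$$
With (D1), this proves the theorem. ∎

Taking $\mathcal T=\{o\}$ instead gives the bound with $s$ replaced by $1$. In that case only the frequency and the depolarizing rate of one qubit fluctuate.

## Appendix E: Proofs of the generalizations

**(a)** The bias bound passes to mixtures. Hence
$$\epsilon\le|\mathbb E_{\mu_1}R-\mathbb E_{\mu_0}R|\le\big(\chi^2(P_1\|P_0)\,\mathbb E_{\mu_0}R^2\big)^{1/2},$$
and (D4) and (D1) give the claim.

**(b)** We use the classical simulation argument of [15]. Since $|p|\le1$, we have $\xi^2\le\zeta\min(1,\gamma t)\le2\zeta(1-u^2)$ for $t\ge t_0$.

The $(I,Z)$ block of the process matrix shows that $e^{-2\gamma tN}+\theta J$ is completely positive when $\theta^2\le(1-u^2)/4$. Put $z=2\eta\sqrt{8\zeta}\le1$. By (D2) and the first inequality in (D3), the two maps $\Phi_t^0\pm(\Phi_t^1-\Phi_t^0)/z$ are channels.

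Mixing them with a fair coin gives $\Phi^0_t$. Mixing them with probabilities $(1\pm z)/2$ gives $\Phi^1_t$. Any protocol with $S$ uses is thus a processing of $S$ coin flips, whose relative entropy is at most $Sz^2=32S\eta^2\zeta$. We conclude as in Appendix D.

**(c)** Take $m=1$ and write $g(t)=e^{-\gamma t}p(x)=\sum_ip_ie^{-\Gamma_it}$. The signed measure $\mu_1-\mu_0$ can be taken to give weight $\pm\eta p_i/2$ to $\pm\gamma J-\Gamma_iN$. For $t\ge t_0$ we have $|g(t)|\le2e^{-\sqrt{\gamma dt_0}}$.

Now $e^{t(\pm\gamma J-\Gamma N)}=\pi+e^{-\Gamma t}(e^{\pm\gamma tJ}-\pi)$, and $0\preceq e^{\pm\gamma tJ}\preceq4\pi$. A transcript of $r$ runs with times $\tau_1,\dots,\tau_r$ therefore has probability
$$\alpha\prod_{k=1}^r\big(1+e^{-\Gamma\tau_k}y_k^\pm\big).$$
Here $\alpha$ is its probability under complete depolarization, and the numbers $y_k^\pm\in[-1,3]$ do not depend on $\Gamma$.

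Expand the product and sum against $\mu_1-\mu_0$. The constant term cancels, and every other term evaluates $g$ at a time at least $t_0$. So $|P_1-P_0|\le2\eta\,4^re^{-\sqrt{\gamma dt_0}}\alpha$. The component $\mathcal L_*$ gives $P_0\ge\frac12(1-e^{-2\gamma t_0})^r\alpha$. Each block of $r$ runs thus has
$$\chi^2\le8\eta^2\Big(\frac{16}{1-e^{-2\gamma t_0}}\Big)^re^{-2\sqrt{\gamma dt_0}} .$$
For $r=o(\sqrt\ell)$, the chain rule over blocks gives the claim.

**(d)** For Hamiltonian ensembles, $f_{QP}(-t)=f_{PQ}(t)$, and (B1) holds on $[-t_{\max},t_{\max}]$. The odd part of $f_{QP}$ can therefore be sampled on $[t_0,t_{\max}]$. It lies within $e^{-2d}$ of an odd polynomial of degree at most $d$ with slope $a_{QP}$ at $0$. Here $d$ and $t_{\max}$ are as in Appendix B.

Let $h$ be any odd polynomial of degree at most $d$ with $|h|\le1$ on $[t_0,t_{\max}]$. Then $h^2$ is a polynomial of degree at most $d$ in $t^2$. Chebyshev's extremal inequality gives
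$$h^2\le\Big(\frac{t_{\max}+t_0}{t_{\max}-t_0}\Big)^d\le e^{3dt_0/t_{\max}}\quad\text{on }[-t_{\max},t_{\max}].$$
Bernstein's inequality then yields
$$|h'(0)|\le\Lambda':=\frac d{t_{\max}}e^{3dt_0/(2t_{\max})}\le Cs\,e^{Ct_0s}.$$

By the Hahn–Banach theorem, the functional $h\mapsto h'(0)$ is represented by a signed measure on $[t_0,t_{\max}]$ of total variation at most $\Lambda'$. Use this measure in place of the weights $w_j$. The bias is at most $\Lambda'e^{-2d}\le\epsilon/2$, and the sampling argument of Appendix B finishes the proof. ∎
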